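# Tight Trade-offs between Communication and Violation Probability for Distributed Safe Control with a Slater Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed control barrier function (CBF) filter that is stopped early may violate its constraints at a random state. We determine how small any controller can make the probability of this event. We assume compact convex input sets, bounded numbers of agents per constraint and constraints per agent, and a centralized solution with a uniform normalized margin $\sigma$. The state distribution is known, and messages and computation are unrestricted. For small $\sigma$ and $\varepsilon\to0$, the worst-case number of rounds needed to bring the violation probability of each constraint below $\varepsilon$ is $\Theta(\sigma^{-1}\log(1/\varepsilon))$, over networks of all sizes. The lower bound already holds for the uniform distribution on the safe set. If the agents' states are independent, the answer drops to $\Theta(\sigma^{-1}\log\log(1/\varepsilon))$. Satisfying all constraints of a large $N$-agent network with a fixed probability takes $\Theta(\sigma^{-1}\log N)$ rounds in the first case and $\Theta(\sigma^{-1}\log\log N)$ in the second. The upper bounds are existence results and need no constraint qualification beyond the margin.

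**Keywords:** Distributed Control, Safe Control, Multi-Agent Systems, Violation Probability, Lower Bounds

## 1 Introduction

In a multi-agent system, the CBF conditions [2] couple the inputs of neighbouring agents. A distributed solver has time for only a few exchanges before an input must be applied. Wang, Papachristodoulou and Margellos [1] therefore truncate their primal decomposition algorithm, draw states at random, and use the scenario approach [3] to estimate the probability that a CBF constraint fails. They point out that a sufficient truncation depth is hard to bound explicitly.

Their certificate evaluates a given controller. It leaves open how much of the measured risk a better controller could remove with the same communication. This paper answers that question up to constant factors in the number of rounds, for small risks or large networks. The answer depends on the state distribution: independence between agents reduces the required communication exponentially.

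### 1.1 Related Work

Recent distributed CBF methods keep the constraints satisfied while the solver runs. They do so under additional hypotheses, such as full-rank local constraints [4] or a strictly feasible initial allocation [5]. We assume only that the centralized problem has a margin.

Solving linear programs from local information goes back to [6]. Packing and covering programs can be approximated within a factor $1\pm\delta$ in $O(\delta^{-1}\log N)$ rounds by averaging solutions on clusters [7]. For max-min programs, no constant radius gives an approximation scheme on all bounded-degree networks [8]. These results concern worst-case data. Our lower bound uses the high-girth and cancellation ideas of [8], together with the edge subdivision familiar from lower bounds for integer programs (see [9]). It must also produce a problem that is feasible at *every* safe state and hard under the *uniform* distribution.

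Decay of correlation yields local algorithms under further conditions on the interactions or the curvature [10], [11]. Gamarnik [12] applied martingale convergence to conditional expectations of solutions of random linear programs. Our first controller is a quantitative development of that idea, based on Burkholder's exponential estimate for martingale transforms [13].

The doubly logarithmic bound borrows from several sources. Frączyk [14], building on [15], locates the information in a rare event by revealing independent bits one at a time. He proves that sparse factor-of-i.i.d. subsets of exact groups are approximately hyperfinite, a conclusion that can fail in the presence of expanders. We use a finite-radius variant of his entropy support maps and combine it with the martingale controller, which lets us treat every bounded-degree network. We also use a minimax argument in the style of the hard-core lemma [16], Beck's isolation of rare failures [17], and exponential weights as in [18]. We know of no earlier doubly logarithmic bound for general sparse linear constraints with independent data.

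### 1.2 Contributions

Suppose that the centralized constraints have normalized margin $\sigma$, each constraint involves at most $k$ agents, and each agent has at most $\Delta$ constraints.

1. For every state distribution, there is an $\eta$-round controller that violates each constraint with probability at most $2e^{-\sigma\eta/3}$. This bound does not depend on $N$, $k$, $\Delta$ or the input dimensions.
2. For independent states, violation probability $\varepsilon\le1/e$ per constraint is achievable in $64\sigma^{-1}\ln\ln(1/\varepsilon)+O(k\sigma^{-4}\ln^2(k\Delta))$ rounds.
3. For $\sigma\le1/64$, we construct systems with scalar inputs, $k=7$ and $\Delta=4$ that match both rates, up to absolute constants, as $\varepsilon\to0$. The bounds hold for every controller that starts without information on distant states, including the truncated algorithm of [1] with a fixed initialization.

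### 1.3 Organization

Section 2 sets up the model. Section 3 gives the controllers. Section 4 presents the hard systems and the optimal truncation depths. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $a^+=\max\{a,0\}$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. For a set $S$ of agents, $x_S$ stacks their states. The symbols $C,C_1,C_2,\dots$ denote absolute constants.

### 2.2 Control Barrier Functions

Agent $i\in\{1,\dots,N\}$ has dynamics $\dot x_i=f_i(x_i)+g_i(x_i)u_i$, a compact state domain $\mathcal X_i$, and an input set $\mathcal U_i$. Put $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal U=\prod_i\mathcal U_i$. Barrier $b_e$, $e=1,\dots,E$, depends on the states $x_e$ of a nonempty set $\mathcal V_e$ of agents. Let $\mathcal C_i=\{e:i\in\mathcal V_e\}$. We assume $|\mathcal V_e|\le k$ and $|\mathcal C_i|\le\Delta$, where $k\ge2$.

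The safe states form the set $\mathcal H=\{x\in\mathcal X:b_e(x_e)\ge0\text{ for all }e\}$. For a class-$\mathcal K$ function $\alpha_e$, the $e$th CBF constraint is

$$
h_e(x,u):=-\dot b_e-\alpha_e(b_e)=c_e(x_e)+\sum_{i\in\mathcal V_e}a_{ie}(x_e)^\top u_i\le0. \tag{1}
$$

We often omit the argument $x$.

**Assumption 1.** Each $\mathcal U_i$ is nonempty, compact and convex. The functions $a_{ie},c_e$ are bounded and Borel. The weights $w_{ie}(x_e):=\max_{u_i\in\mathcal U_i}|a_{ie}(x_e)^\top u_i|$ satisfy $\sum_{i\in\mathcal V_e}w_{ie}\le1$.

The last condition is a normalization, obtained by rescaling each constraint.

**Assumption 2.** There are $\sigma\in(0,1]$ and a Borel map $u^*:\mathcal H\to\mathcal U$ such that $h_e(x,u^*(x))\le-\sigma$ for all $x\in\mathcal H$ and all $e$.

For continuous data and compact input sets, the Slater assumption of [1] implies Assumption 2 for some $\sigma>0$, because $\mathcal H$ is compact.

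### 2.3 Truncated Controllers

Two agents are adjacent if they share a constraint. Let $d$ be the resulting graph distance, let $B(i,r)$ be the closed ball of radius $r$, and let $B(e,r)=\bigcup_{i\in\mathcal V_e}B(i,r)$. For $i\in\mathcal V_e$ and $r\ge1$,

$$
\mathcal V_e\subseteq B(e,r-1)\subseteq B(i,r)\subseteq B(e,r). \tag{2}
$$

If the sub-networks are only connected, as in [1], one round on this graph takes at most $k-1$ physical exchanges.

Let $\mathbb P$ be a probability distribution on $\mathcal H$.

**Definition 1.** An *$\eta$-round controller* consists of Borel functions $u_i(x_{B(i,\eta)})\in\mathcal U_i$. They may be designed with full knowledge of the system and of $\mathbb P$. A *randomized* controller may also use a common seed independent of $x$. The violation probabilities are

$$
v_e(u)=\mathbb P\{h_e(u)>0\},\qquad V(u)=\mathbb P\{\max_e h_e(u)>0\}.
$$

The quantity $V(u)$ is the violation probability at level zero in [1]. Running $j$ iterations of [1, Algorithm 2] from a state-independent initialization gives a $(2j+1)$-round controller.

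## 3 Distributed Safe Control Laws

This section uses only the affine form (1). Its results therefore apply to any sparse linear feasibility problem with random data that satisfies Assumptions 1 and 2.

For a set $S$ of agents, define $u^S:=\mathbb E[u^*(x)\mid x_S]$, choosing a version with values in $\mathcal U$.

**Lemma 1.** Consider Assumptions 1 and 2.

(a) If $\mathcal V_e\subseteq S$, then $h_e(u^S)\le-\sigma$ almost surely.

(b) For all $x\in\mathcal H$ and $u\in\mathcal U$, $h_e(x,u)+\sigma\le2$.

(c) Let $u^{(j)}\in\mathcal U$ be finitely many inputs, and let $\pi$ and $\pi_i$ be probability vectors on their indices. If $u_i=\sum_j\pi_i(j)u_i^{(j)}$ for every $i$, then

$$
h_e(u)\le\sum_j\pi(j)h_e(u^{(j)})+\max_{i\in\mathcal V_e}\|\pi_i-\pi\|_1 .
$$

*Proof.* In (a), the coefficients of $h_e$ are functions of $x_S$, so $h_e(u^S)=\mathbb E[h_e(u^*)\mid x_S]$. For (b), $h_e(u)-h_e(u^*)\le2\sum_iw_{ie}\le2$. In (c), replacing $\pi_i$ by $\pi$ changes $a_{ie}^\top u_i$ by at most $w_{ie}\|\pi_i-\pi\|_1$. ∎

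### 3.1 Arbitrary Distributions

Each agent averages its estimates of the centralized input over all available radii:

$$
\hat u_i=\frac1\eta\sum_{r=1}^{\eta}u_i^{B(i,r)}. \tag{3}
$$

**Theorem 1.** Consider Assumptions 1 and 2, any $\mathbb P$, and any integer $\eta\ge1$. For every $e$, the $\eta$-round controller (3) satisfies

$$
\mathbb E\exp\Big(\frac\eta3\big(h_e(\hat u)+\sigma\big)\Big)\le2. \tag{4}
$$

In particular, $v_e(\hat u)\le2e^{-\sigma\eta/3}$.

*Proof.* See Appendix. ∎

**Remark 1.** By conditional Jensen, $\mathbb E\|\hat u_i-u_i^{\rm des}(x_i)\|^2\le\mathbb E\|u_i^*-u_i^{\rm des}(x_i)\|^2$ for any bounded nominal input. If $u^*$ solves the CBF quadratic program tightened by $\sigma$, no agent's expected cost exceeds its cost in that program.

### 3.2 Independent States

Now let $\mathbb P$ be a product of distributions on the sets $\mathcal X_i$, with $\mathbb P(\mathcal H)=1$. An example is a safe formation whose agents undergo small independent perturbations.

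A natural plan is to run (3) and repair its rare failures locally. Theorem 1 is too weak for this. At radius $r$ it gives a failure probability of order $e^{-\sigma r/3}$, while one failure may be correlated with $(k\Delta)^{\Theta(r)}$ others. The main step is to obtain a failure probability that beats every exponential.

**Proposition 1.** Consider Assumptions 1 and 2, and let the states be independent. For every $K\ge1$ there is an $r_1$-round controller $u^0$, where

$$
r_1\le C_1k\big(\sigma^{-3}\ln(e\Delta)+\sigma^{-2}\ln(1+K)\big),
$$

such that $\mathbb P\{h_e(u^0)>-\sigma/2\}\le8e^{-K}/\sigma$ for every $e$.

*Proof.* See Appendix. ∎

The idea is as follows. By duality, it suffices to perform well on average against an adversary who tilts $\mathbb P$ with an information budget $K$. Where the tilt is weak, (4) still applies. Where it is strong, neighbouring agents nearly agree on *which* states carry the information. Those locations serve as common centres $v$ for solutions $u^{B(v,r)}$. Independence makes the information increase from one ball to the next, up to a small error. It can therefore double only about $\log K$ times.

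Repairing the remaining failures gives the optimal dependence on $\sigma$ in the leading term.

**Theorem 2.** Consider Assumptions 1 and 2, and let the states be independent. For every $\varepsilon\in(0,1/e]$ there is an $\eta$-round controller with $\max_ev_e(u)\le\varepsilon$ and

$$
\eta\le\frac{64}{\sigma}\ln\ln\frac1\varepsilon+C\,\frac{k\ln^2(k\Delta)}{\sigma^4}.
$$

*Proof.* See Appendix. ∎

## 4 Limits on Probabilistic Safety

### 4.1 Two Hard Systems

Fix $0<\sigma\le1/64$ and an integer $\eta\ge1$. Put

$$
L=\lfloor1/(32\sigma)\rfloor\ge2,\qquad s=\lfloor\eta/L\rfloor\le64\sigma\eta .
$$

We use the following case of the theorem of Lubotzky, Phillips and Sarnak [19]. For every prime $q\equiv1\pmod{20}$, there is a $6$-regular graph $H$ on $n=q(q^2-1)/2$ vertices, of girth at least $2\log_5q$, whose adjacency eigenvalues are all at least $-2\sqrt5$. By the prime number theorem in arithmetic progressions, we may choose $q$ with $5^{s+1}\le q\le C5^{s}$. Then the girth is at least $2s+2$ and $n\le C^3\,125^s$.

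Let $\tilde H$ be the bipartite double cover of $H$. Its $2n$ vertices are the pairs $(v,\kappa)$ with $\kappa=\pm1$. Each edge $vw$ of $H$ gives the two edges $(v,\kappa)(w,-\kappa)$. Orient these $6n$ edges arbitrarily. For $\gamma=(v,\kappa)$, define a sign pattern on $H$ by

$$
\theta^\gamma_j=\kappa(-1)^{d_H(v,j)} .
$$

**Flow constraints.** Each vertex $v$ of $H$ is a *core* agent with a label $\theta_v\in\{\pm1\}$. Each edge of $\tilde H$ carries $L$ *relay* agents. Their inputs $u_1,\dots,u_L$ are listed from tail to head. Let $\operatorname{div}_\gamma(u)$ be the sum of $u_1$ over edges leaving $\gamma$, minus the sum of $u_L$ over edges entering $\gamma$. Define

$$
\tilde h_\gamma=\tfrac1{16}-\tfrac16\operatorname{div}_\gamma(u)-2\cdot\mathbf 1\{\theta_v\ne\kappa\},\qquad
\tilde h_{a,\pm}=\pm\tfrac12(u_a-u_{a+1})-\sigma . \tag{5}
$$

The first expression is shared by core $v$ and the six end relays at $\gamma=(v,\kappa)$. The second is imposed on every pair of consecutive relays. Thus $(v,\theta_v)$ is a source that must emit flow, and the flow must be nearly constant along each edge.

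**Dynamics and barriers.** Every agent has state $(\vartheta_i,z_i,\tau_i)\in\mathbb R^3$, input set $[-1,1]$, and dynamics

$$
\dot\vartheta_i=0,\qquad\dot z_i=u_i,\qquad\dot\tau_i=1 .
$$

An integer label $\lambda$ is represented by $\vartheta_i\in[\lambda,\lambda+\frac14]$. Agents without a specified label have the single label $0$. Fix any $\delta\in(0,\sigma]$. The domain $\mathcal X_i$ is the union of the agent's label intervals, times $[-\delta/6,\delta/6]^2$. We extend functions of labels to smooth functions of $\vartheta$ that are constant near each interval.

Write an expression in (5) as $\tilde h_e=\tilde c_e(\theta)+\sum_ia_{ie}u_i$, and pick an agent $j\in\mathcal V_e$. Set

$$
b_e=\frac\delta2-\sum_ia_{ie}z_i-\tilde c_e(\theta)\tau_j,\qquad\alpha_e(b)=b .
$$

Since $\sum_i|a_{ie}|=1$ and $|\tilde c_e|\le2$, on $\mathcal X$ we have

$$
0\le b_e\le\delta,\qquad\dot b_e=-\tilde h_e,\qquad h_e=\tilde h_e-b_e . \tag{6}
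$$

We can also impose any relation between the labels of two agents. Take a barrier equal to $1$ when the relation holds and $-1$ otherwise, again with $\alpha_e(b)=b$. Its CBF constraint has $h_e=-1$ on $\mathcal H$.

**The independent block** consists of the cores and relays.

**The correlated block** has additional agents. To each core $v$, attach a path of $\eta$ *wire* agents whose labels must equal $\theta_v$. At its far end, attach a *key* agent whose label is a vertex $\gamma$ of $\tilde H$, and require the last wire label to equal $\theta_v^\gamma$. Join the $n$ keys in a path and require their labels to agree. Exactly $2n$ labelings are safe, one for each $\gamma$.

Finally, arrange copies of a block in a chain. Join consecutive copies by paths of $\eta$ idle agents, using barriers $b_e\equiv1$. Attach the two paths of a block to different cores. Any remaining agents are appended to the end of the chain as idle agents.

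**Theorem 3.** There is an absolute constant $C_0\ge1$ with the following property. Let $0<\sigma\le1/64$, let $\eta\ge1$ be an integer, and put $Q=e^{C_0(1+\sigma\eta)}$. For every $N\ge Q/\sigma$ there are two connected $N$-agent systems with scalar inputs, $k=7$ and $\Delta=4$, both satisfying Assumptions 1 and 2. In both, $\mathbb P$ is uniform on $\mathcal H$. In the second, $\mathcal H=\mathcal X$, so the states are independent. Every randomized $\eta$-round controller satisfies

$$
\max_ev_e(u)\ge\frac{\sigma p}{4Q},\qquad V(u)\ge1-(1-p)^{\lfloor\sigma N/Q\rfloor}, \tag{7}
$$

with $p=1/Q$ in the first system and $p=e^{-Q}$ in the second.

*Proof.* See Appendix. ∎

**Remark 2.** The violations found in the proof have $\dot b_e<-\sigma$ and $b_e\le\delta$. If the computed input is held for longer than $\delta/\sigma$, the barrier becomes negative. Holding the centralized input keeps every barrier nonnegative forever. Since $\delta$ is arbitrary, these are actual losses of safety for any given sampling period.

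### 4.2 Optimal Truncation Depth

**Corollary 1.** Fix $k\ge7$, $\Delta\ge4$ and $0<\sigma\le1/64$. The least $\eta$ such that every system satisfying Assumptions 1 and 2 has an $\eta$-round controller meeting the stated requirement is as follows.

| Requirement | Arbitrary $\mathbb P$ | Independent states |
|---|---|---|
| $\max_ev_e\le\varepsilon$ for all $N$, as $\varepsilon\to0$ | $\Theta\big(\sigma^{-1}\ln\frac1\varepsilon\big)$ | $\Theta\big(\sigma^{-1}\ln\ln\frac1\varepsilon\big)$ |
| $V\le\varepsilon$ for fixed $\varepsilon\in(0,1)$, as $N\to\infty$ | $\Theta(\sigma^{-1}\ln N)$ | $\Theta(\sigma^{-1}\ln\ln N)$ |

The implied constants are absolute. How small $\varepsilon$, or how large $N$, must be depends on the fixed parameters. The table is unchanged if $\mathbb P$ must be uniform on $\mathcal H$, or if controllers may be randomized.

*Proof.* The upper bounds follow from Theorems 1 and 2. For the second row, apply them with risk $\varepsilon/(\Delta N)$ and use $E\le\Delta N$.

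For the first row, (7) gives $\max_ev_e\ge\sigma/(4Q^2)$ and $\max_ev_e\ge\sigma e^{-2Q}/4$ in the two systems. Solving for $\eta$ gives the lower bounds.

For the second row, take $\eta=\lfloor\ln N/(4C_0\sigma)\rfloor$ and $\eta=\lfloor\ln\ln N/(2C_0\sigma)\rfloor$, respectively. Then $Q\le e^{C_0}N^{1/4}$ or $Q\le e^{C_0}\sqrt{\ln N}$. In both cases $p\lfloor\sigma N/Q\rfloor\to\infty$, so $V\to1$. ∎

**Remark 3.** For any $\mathbb P$, $V=0$ is achievable in $O(\sigma^{-1}\ln(N/\sigma))$ rounds. To see this, flag every agent and take $M=N$ in Step 1 of the proof of Theorem 2. This is essentially the averaging argument of [7]. Thus, in the worst case, accepting a fixed network-wide risk saves only a constant factor for correlated states. For independent states it gives an exponential saving.

## 5 Conclusion

For sparse CBF constraints with a uniform margin, we determined the order of the truncation depth needed for small violation probabilities. It is logarithmic in the inverse risk for general state distributions and doubly logarithmic for independent states.

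The upper bounds concern the CBF inequalities at a random state and do not assert forward invariance. The controllers are only Borel, and we do not bound their design or message complexity. In particular, we do not show that the algorithm of [1] attains these rates. The lower bounds use expander networks and do not cover warm starts. It remains open whether the additive term in Theorem 2 can be reduced to $O(1/\sigma)$, and whether weak dependence can replace independence.

## Appendix

### Proof of Theorem 1

We use a non-sharp form of Burkholder's estimate [13], and include its proof.

**Lemma 2.** Let $(M_j,\mathcal F_j)_{j=0}^m$ be a martingale with $|M_j|\le1$. Let $\epsilon_j\in\{-1,0,1\}$ be deterministic, and put $G_j=\sum_{l\le j}\epsilon_l(M_l-M_{l-1})$. Then $\mathbb E[e^{G_m/3}\mid\mathcal F_0]\le2$.

*Proof.* Write $\xi=M_j-M_{j-1}$, and let $\mathbb E'$ denote expectation given $\mathcal F_{j-1}$. We have $\mathbb E'M_j^2=M_{j-1}^2+\mathbb E'\xi^2$ and

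$$
\big|\mathbb E'[\xi(2-M_j^2)]\big|=\big|\mathbb E'[\xi^2(M_j+M_{j-1})]\big|\le2\mathbb E'\xi^2 .
$$

Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E'\big[e^{\epsilon_j\xi/3}(2-M_j^2)\big]\le2-M_{j-1}^2+\big(-1+\tfrac23+\tfrac29\big)\mathbb E'\xi^2\le2-M_{j-1}^2 .
$$

So $e^{G_j/3}(2-M_j^2)$ is a supermartingale. It starts at no more than $2$ and dominates $e^{G_j/3}$. ∎

Fix $e$. For $i\in\mathcal V_e$, let $Y_i=a_{ie}^\top u_i^*/w_{ie}$, with $Y_i=0$ when $w_{ie}=0$. Then $|Y_i|\le1$. Put

$$
G^{i}=\sum_{r=1}^\eta\big(\mathbb E[Y_i\mid x_{B(i,r)}]-\mathbb E[Y_i\mid x_{B(e,r)}]\big).
$$

By (2), the sets $B(i,1),B(e,1),B(i,2),\dots,B(e,\eta)$ are increasing and contain $\mathcal V_e$. Lemma 2 applied along this sequence gives $\mathbb E[e^{G^i/3}\mid x_e]\le2$. By Lemma 1(a),

$$
\eta\big(h_e(\hat u)+\sigma\big)\le\sum_{r=1}^\eta\big(h_e(\hat u)-h_e(u^{B(e,r)})\big)=\sum_{i\in\mathcal V_e}w_{ie}G^i .
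$$

The weights are functions of $x_e$ and sum to at most one. Convexity therefore gives

$$
\mathbb E\Big[e^{\sum_iw_{ie}G^i/3}\,\Big|\,x_e\Big]\le2\sum_iw_{ie}+\Big(1-\sum_iw_{ie}\Big)\le2 .
$$

This proves (4), and Markov's inequality gives the bound on $v_e$. ∎

### Proof of Proposition 1

Each $x_i$ can be represented as a Borel function of its own infinite sequence of independent fair signs. Write $\omega$ for all these signs, keep the symbol $\mathbb P$ for their law, and let $\mathcal F_S$ be generated by the signs of the agents in $S$. We first construct a controller that observes the signs, and remove this ability in Step 6.

**Bias vectors.** Let $J$ be a finite ordered set of signs. Let $\mu$ have a positive density that depends only on the signs in $J$. Define

$$
\beta_\mu(j)=\mathbb E_\mu[\omega_j\mid\omega_{j'},\ j'<j],\qquad j\in J .
$$

Then $d\mu/d\mathbb P=\prod_{j\in J}(1+\beta_\mu(j)\omega_j)$. Call a random variable $Z$ *small under $\mu$* if $\mathbb E_\mu e^Z\le1$. In that case $\mathbb E_\mu Z^+\le1$.

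**Lemma 3.** For two such laws $\mu,\mu'$, the following variables are small under $\mu$:

$$
\tfrac18\|\beta_\mu-\beta_{\mu'}\|^2-\tfrac12\ln\frac{d\mu}{d\mu'},\qquad\qquad\ln\frac{d\mu}{d\mathbb P}-\|\beta_\mu\|^2 .
$$

*Proof.* Condition on the signs before $j$, and let $\beta,\beta'$ be the two biases at $j$. The conditional $\mu$-expectation of $\sqrt{(1+\beta'\omega_j)/(1+\beta\omega_j)}$ is

$$
A=\tfrac12\Big(\sqrt{(1+\beta)(1+\beta')}+\sqrt{(1-\beta)(1-\beta')}\Big).
$$

The arithmetic-geometric mean inequality gives

$$
A^2=\tfrac12\Big(1+\beta\beta'+\sqrt{(1-\beta^2)(1-\beta'^2)}\Big)\le1-\tfrac14(\beta-\beta')^2 .
$$

Hence $A\le e^{-(\beta-\beta')^2/8}$. Likewise, the conditional $\mu$-expectation of $1+\beta\omega_j$ is $1+\beta^2\le e^{\beta^2}$. Iterating over $j$ proves both claims. ∎

Let $\mu^S$ be the law with density $\mathbb E[d\mu/d\mathbb P\mid\mathcal F_S]$. It agrees with $\mu$ on $\mathcal F_S$ and makes all other signs independent and fair. Its bias vector is $\mathcal F_S$-measurable and vanishes on the signs of agents outside $S$. A change of measure also shows that

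$$
\ln\frac{d\mu^S}{d\mathbb P}-\ln\frac{d\mu^{S'}}{d\mathbb P}\quad\text{is small under }\mu\text{ whenever }S\subseteq S'. \tag{8}
$$

Set $t=\sigma/4$ and

$$
T=\frac{128k(4\ln\Delta+24)}{t^2},\qquad R=\Big\lceil\frac{6(T+3)}t+\frac{512k\ln(1+K)}{t^2}\Big\rceil,\qquad r_1=4R+1 .
$$

This $r_1$ satisfies the bound in the proposition.

**Step 1: duality.** Let $\mathfrak U$ be the set of controllers for which $u_i\in\mathcal U_i$ is $\mathcal F_{B(i,r_1)}$-measurable. This set is convex and weakly compact in $L^2$. Let $\mathfrak Y$ be the convex set of tuples $(y_e)$ of strictly positive functions of finitely many signs with $\sum_e\max y_e\le1$. Put

$$
\Psi(u,y)=\sum_e\mathbb E\big[y_e\,(h_e(u)+\sigma-t)\big].
$$

This function is affine and continuous in each argument, with the weak topology on $\mathfrak U$ and the $L^1$ topology on $\mathfrak Y$. Approximating indicators by functions of finitely many signs, and applying Sion's minimax theorem [20], gives

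$$
\min_{u\in\mathfrak U}\max_e\mathbb E\big(h_e(u)+\sigma-t\big)^+\le\min_{u\in\mathfrak U}\sup_{y\in\mathfrak Y}\Psi=\sup_{y\in\mathfrak Y}\min_{u\in\mathfrak U}\Psi . \tag{9}
$$

We show that the right-hand side is at most $2e^{-K}$. Fix $y$, and let $m=\sum_e\mathbb Ey_e$. If $m\le e^{-K}$, the bound follows from Lemma 1(b). Otherwise define

$$
q_e=\frac{\mathbb Ey_e}m,\qquad\frac{d\nu_e}{d\mathbb P}=\frac{y_e}{\mathbb Ey_e},\qquad\Lambda_e=\ln\frac{\max y_e}{\mathbb Ey_e}\ge0 .
$$

Jensen's inequality gives $\sum_eq_e\Lambda_e\le\ln(1/m)\le K$. It now suffices to find $u\in\mathfrak U$ such that

$$
\sum_eq_e\,\mathbb E_{\nu_e}[h_e(u)+\sigma]\le t. \tag{10}
$$

Fix an ordered finite set $J$ containing all the signs on which $y$ depends.

**Step 2: choice of radius.** Put

$$
L_{e,r}=\ln\frac{d\nu_e^{B(e,r)}}{d\mathbb P}\le\Lambda_e,\qquad\phi_{e,r}=\ln(T+L_{e,r}^+).
$$

The increments of $\phi_{e,r}$ for $R<r\le2R$ sum to at most $\ln(1+\Lambda_e)$. By Jensen's inequality, some $r$ in this range satisfies

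$$
\sum_eq_e\,\mathbb E_{\nu_e}[\phi_{e,r}-\phi_{e,r-1}]\le\frac{\ln(1+K)}R. \tag{11}
$$

We fix this $r$.

**Step 3: the controller.** Agents without constraints play no role. For the others, let $\nu_i=|\mathcal C_i|^{-1}\sum_{e\in\mathcal C_i}\nu_e$. Let $\beta_i$ and $\beta_e$ be the bias vectors of $\nu_i^{B(i,r)}$ and $\nu_e^{B(e,r)}$. Define a probability vector on $\{0\}\cup J$ by

$$
\pi_i(0)=\frac T{T+\|\beta_i\|^2},\qquad\pi_i(j)=\frac{\beta_i(j)^2}{T+\|\beta_i\|^2},
$$

and define $\pi_e$ from $\beta_e$ in the same way. Let $o(j)$ be the agent that owns sign $j$, and let $\hat u$ be the controller (3) with $R$ rounds. Set

$$
u_i=\pi_i(0)\,\hat u_i+\sum_{j\in J}\pi_i(j)\,u_i^{B(o(j),r+1)} .
$$

The vector $\pi_i$ is $\mathcal F_{B(i,r)}$-measurable, and $\pi_i(j)>0$ implies $o(j)\in B(i,r)$. So $u_i$ depends only on $B(i,2r+1)$, and $u\in\mathfrak U$.

If $\pi_e(j)>0$, then $o(j)\in B(e,r)$, and hence $\mathcal V_e\subseteq B(o(j),r+1)$. Lemma 1(a) and (c) give, almost surely,

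$$
h_e(u)+\sigma\le\pi_e(0)\big(h_e(\hat u)+\sigma\big)+\varrho_e,\qquad\varrho_e:=\max_{i\in\mathcal V_e}\|\pi_i-\pi_e\|_1. \tag{12}
$$

In the next two steps we drop the index $e$ from $L_{e,r}$ and $\phi_{e,r}$. The variables $Z_1,\dots,Z_4$ are small under $\nu_e$. Lemma 3 can be used with $\mu=\nu_e^{B(e,r)}$, because all the variables involved are $\mathcal F_{B(e,r)}$-measurable. In particular,

$$
L_r=\|\beta_e\|^2+Z_1. \tag{13}
$$

**Step 4: the first term of (12).** Put $W=\frac R3(h_e(\hat u)+\sigma)$. This variable is $\mathcal F_{B(e,r)}$-measurable, so (4) gives $\mathbb E_{\nu_e}e^{W-L_r}=\mathbb Ee^W\le2$. Thus $W=L_r+\ln2+Z_2$. Together with (13), this yields

$$
\pi_e(0)W\le T+Z_1^++Z_2^++1 .
$$

The first term of (12) therefore has $\nu_e$-expectation at most $3(T+3)/R\le t/2$.

**Step 5: the second term of (12).** Fix $i\in\mathcal V_e$. Since $\nu_e\le\Delta\nu_i$, relations (2) and (8) give

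$$
\ln\frac{d\nu_e^{B(e,r)}}{d\nu_i^{B(i,r)}}\le L_r-\ln\frac{d\nu_e^{B(i,r)}}{d\mathbb P}+\ln\Delta=L_r-L_{r-1}+Z_3+\ln\Delta .
$$

By Lemma 3,

$$
\|\beta_e-\beta_i\|^2\le4(L_r^+-L_{r-1}^+)^++4(-L_{r-1})^++4\ln\Delta+4Z_3^++8Z_4^+. \tag{14}
$$

Let $\xi=(L_r^+-L_{r-1}^+)^+/(T+L_r^+)\in[0,1]$. By (13), $T+L_r^+\le(T+\|\beta_e\|^2)(1+Z_1^+/T)$. Hence

$$
\frac{(L_r^+-L_{r-1}^+)^+}{T+\|\beta_e\|^2}\le\xi+\frac{Z_1^+}T .
$$

Next, $1-y\le\ln(1/y)$, and $y\mapsto\ln(T+y^+)$ is nondecreasing and $1/T$-Lipschitz. These facts give

$$
\xi\le(\phi_r-\phi_{r-1})^+\le\phi_r-\phi_{r-1}+\frac{(L_{r-1}-L_r)^+}T .
$$

Both $-L_{r-1}$ and $L_{r-1}-L_r$ are small, by (8). Dividing (14) by $T+\|\beta_e\|^2$ and taking expectations, we obtain

$$
\mathbb E_{\nu_e}\frac{\|\beta_e-\beta_i\|^2}{T+\|\beta_e\|^2}\le4\,\mathbb E_{\nu_e}[\phi_r-\phi_{r-1}]+\frac{4\ln\Delta+24}T. \tag{15}
$$

The entries of $\pi_e$ are the squared entries of the unit vector $\psi_e$ proportional to $(\sqrt T,\beta_e)$, and similarly for $\pi_i$. Therefore

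$$
\|\pi_i-\pi_e\|_1\le2\|\psi_i-\psi_e\|\le\frac{4\|\beta_e-\beta_i\|}{\sqrt{T+\|\beta_e\|^2}} .
$$

Square this inequality, sum over $i\in\mathcal V_e$, and use (11) and (15):

$$
\sum_eq_e\,\mathbb E_{\nu_e}\varrho_e^2\le16k\Big(\frac{4\ln(1+K)}R+\frac{4\ln\Delta+24}T\Big)\le\frac{t^2}4 .
$$

By Cauchy–Schwarz, $\sum_eq_e\mathbb E_{\nu_e}\varrho_e\le t/2$. Together with Step 4, this proves (10).

**Step 6: removing the signs.** By (9), some $u\in\mathfrak U$ satisfies $\mathbb E(h_e(u)+3\sigma/4)^+\le2e^{-K}$ for all $e$. Put $u^0=\mathbb E[u\mid x]$. The agents' sign sequences are independent, so $u_i^0$ depends only on $x_{B(i,r_1)}$. Jensen's inequality preserves the bound, and Markov's inequality gives $\mathbb P\{h_e(u^0)>-\sigma/2\}\le8e^{-K}/\sigma$. ∎

### Proof of Theorem 2

Put $D=k\Delta$, so that $|B(i,r)|\le D^r$. Let $\ell=\lceil\ln(1/\varepsilon)\rceil$ and $\lambda=\sigma/16$. For an integer $\rho\ge1$ to be chosen, take $u^0$ and $r_1$ from Proposition 1 with $K=3\rho\ln D$. Put $M=\ell D^{2r_1+2}$. We will choose $\rho$ so that

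$$
\rho\ge\frac{16}\sigma\ln\frac{4M}\sigma. \tag{16}
$$

This implies $\rho\ge16/\sigma$ and $\rho\ge r_1+1$.

**Step 1: repair.** *Flag* agent $v$ if $h_e(u^0)>-\sigma/2$ for some $e\in\mathcal C_v$. This event depends only on $x_{B(v,r_1+1)}$. Define weights

$$
W_i(0)=M,\qquad W_i(v)=\mathbf 1\{v\text{ is flagged}\}\big(e^{\lambda(\rho-d(i,v))^+}-1\big).
$$

With $\pi_i=W_i/\|W_i\|_1$, set

$$
u_i=\pi_i(0)u_i^0+\sum_v\pi_i(v)\,u_i^{B(v,\rho)} .
$$

This is a $2\rho$-round controller.

Fix $e$ and $j\in\mathcal V_e$, and let $n_j$ be the number of flagged agents in $B(j,\rho)$. We claim that, almost surely, constraint $e$ holds whenever $n_j\le M$.

For $i\in\mathcal V_e$, the distances from $i$ and $j$ to any agent differ by at most one. Only flagged agents in $B(j,\rho)$ can receive different weights from $i$ and $j$. Thus

$$
\|W_i-W_j\|_1\le(e^\lambda-1)\Big(\sum_vW_j(v)+n_j\Big)\le2\lambda\|W_j\|_1 .
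$$

It follows that $\|\pi_i-\pi_j\|_1\le4\lambda=\sigma/4$.

If $\pi_j(v)>0$, then $d(j,v)\le\rho-1$, so $\mathcal V_e\subseteq B(v,\rho)$. Lemma 1 gives

$$
h_e(u)+\sigma\le\pi_j(0)\big(h_e(u^0)+\sigma\big)+\sigma/4 .
$$

If $j$ is not flagged, the first term on the right is at most $\sigma/2$. If $j$ is flagged, then by (16),

$$
\pi_j(0)\le\frac{M}{M+e^{\lambda\rho}-1}\le Me^{-\lambda\rho}\le\frac\sigma4 ,
$$

and Lemma 1(b) again bounds that term by $\sigma/2$. In both cases $h_e(u)\le-\sigma/4$, proving the claim.

**Step 2: failure probability.** If $n_j>M$, a greedy selection finds $\ell$ flagged agents in $B(j,\rho)$ at mutual distances greater than $2r_1+2$. For any fixed such set, the flagging events are independent. Hence

$$
v_e(u)\le\big(D^\rho\cdot\Delta\cdot8e^{-K}/\sigma\big)^\ell\le e^{-\ell}\le\varepsilon .
$$

Here we used $K=3\rho\ln D$, $\Delta\le D^\rho$, and $\ln(8e/\sigma)\le8/\sigma\le\rho\ln D$.

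**Step 3: choice of $\rho$.** Let $\Gamma=C_2k\sigma^{-3}\ln D$, with $C_2$ large enough. By Proposition 1, the right-hand side of (16) is at most

$$
\frac{16}\sigma\ln\ell+\frac{\Gamma\ln D}\sigma+\Gamma\ln(1+3\rho\ln D).
$$

The tangent-line bound for the logarithm at $6\Gamma\ln D$ gives

$$
\Gamma\ln(1+3\rho\ln D)\le\frac\rho2+\Gamma\ln(6\Gamma\ln D).
$$

Also, $\ln(6\Gamma\ln D)=O(\sigma^{-1}\ln D)$. Thus (16) holds for

$$
\rho=\big\lceil32\sigma^{-1}\ln\ell+C_3k\sigma^{-4}\ln^2D\big\rceil .
$$

Since $\ell\le2\ln(1/\varepsilon)$, the radius $2\rho$ satisfies the stated bound. ∎

### Proof of Theorem 3

A block and one joining path contain at most $n(2\eta+2+6L)$ agents. Choose $C_0$ so large that this number is at most $Q/\sigma$, and also $2n\le Q$ and $10\cdot5^s\le Q$. Use $\lfloor\sigma N/Q\rfloor$ blocks, correlated in the first system and independent in the second. The construction gives $k=7$, $\Delta=4$ and Assumption 1.

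**Step 1: centralized feasibility.** Fix arbitrary core labels $\theta$, and call the vertices $(v,\theta_v)$ sources. Take a set $U$ of vertices of $H$. Let $m_=$ and $m_{\ne}$ count the edges inside $U$ whose ends have equal and unequal labels. Apply the eigenvalue bound to the vector $\theta\mathbf 1_U$, and count degrees:

$$
2m_=-2m_{\ne}\ge-2\sqrt5\,|U|,\qquad2m_=+2m_{\ne}\le6|U| .
$$

Thus $2m_{\ne}\le(3+\sqrt5)|U|$. The sources above $U$ span exactly $m_{\ne}$ edges of $\tilde H$. The number of edges joining this set of sources to its complement is therefore

$$
6|U|-2m_{\ne}\ge(3-\sqrt5)|U|\ge\tfrac34|U| .
$$

Treat all non-sources as sinks. By the max-flow min-cut theorem, there is a flow with values in $[-1,1]$ and net outflow $3/4$ at every source.

Give every relay the flow value on its edge. Then $\tilde h_{a,\pm}=-\sigma$. At a source, $\tilde h_\gamma=-1/16$, and at other vertices $\tilde h_\gamma\le-15/16$. By (6), Assumption 2 holds. This input depends only on the labels, so it is locally constant on $\mathcal H$.

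**Step 2: what a relay sees.** Under the uniform law, labels are independent of the remaining coordinates, namely $z_i$, $\tau_i$ and the position of $\vartheta_i$ in its interval. Condition on all these coordinates and on the controller's seed. The controller is then a deterministic function of labels, and the labels of different blocks remain independent.

Within $\eta$ hops, a relay reaches neither a key nor another block. Regard $H$ as a metric graph with edges of length $L$. Place each core and its wire at the corresponding vertex. Place the $a$th relay of an edge at distance $a-\frac12$ from the tail. Among these agents, any two that share a constraint are at distance at most one. Consequently, the input of a relay above the edge $vw$ is a function of

$$
\{\theta_j:d_H(j,\{v,w\})\le s\}. \tag{17}
$$

**Step 3: an unavoidable violation.** Fix a block, and consider an edge $\gamma\gamma'$ of $\tilde H$ with $\gamma=(v,\kappa)$ and $\gamma'=(w,-\kappa)$. For $j$ as in (17), the distances $d_H(v,j)$ and $d_H(w,j)$ differ by exactly one. Otherwise they would be equal, and $H$ would contain an odd cycle of length at most $2s+1$. So $\theta^\gamma$ and $\theta^{\gamma'}$ agree on (17).

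Let $\bar u$ assign to each relay on $\gamma\gamma'$ its output on this common pattern. This defines one input vector for all relays of the block.

For $\gamma=(v,\kappa)$, let $A_\gamma$ be the event that $\theta$ agrees with $\theta^\gamma$ on the ball of radius $s+1$ about $v$ in $H$. On $A_\gamma$, the vertex $\gamma$ is a source, and all relays on its six edges output $\bar u$.

Suppose that, for every $\gamma$, the expressions (5) for $\gamma$ and its six edges were all at most $\sigma$ on $A_\gamma$. Then $\operatorname{div}_\gamma(\bar u)\ge6(\frac1{16}-\sigma)$ for all $\gamma$, and $|\bar u_a-\bar u_{a+1}|\le4\sigma$ for all consecutive relays. Summing over $\tilde H$ gives

$$
12n\Big(\frac1{16}-\sigma\Big)\le\sum_\gamma\operatorname{div}_\gamma(\bar u)=\sum_{\text{edges}}(\bar u_1-\bar u_L)\le24n\sigma(L-1).
$$

This says $1/16\le\sigma(2L-1)$, contradicting $L\le1/(32\sigma)$.

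Hence, for some $\gamma$, one of these expressions satisfies $\tilde h_e>\sigma$ throughout $A_\gamma$. By (6), $h_e>\sigma-\delta\ge0$ there.

**Step 4: probabilities.** In a correlated block, $\mathcal H$ consists of $2n$ boxes of equal volume, and the box with key $\gamma$ lies in $A_\gamma$. So $\mathbb P(A_\gamma)\ge1/(2n)\ge1/Q$.

In an independent block, the core labels are independent fair signs. The ball defining $A_\gamma$ has at most $10\cdot5^s$ vertices, so $\mathbb P(A_\gamma)\ge2^{-10\cdot5^s}\ge e^{-Q}$.

Thus, under our conditioning, each block has a violated constraint with probability at least $p$. By Step 2, these events are conditionally independent across blocks. Removing the conditioning gives the bound on $V$ in (7). A block has at most $4Q/\sigma$ constraints, and their violation probabilities sum to at least $p$. This gives the bound on $\max_ev_e$. ∎
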